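\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Tn}{\mathbb T^n}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\boldsymbol\eta}
\newcommand{\bZ}{\boldsymbol\zeta}
\newcommand{\dz}[1]{|#1|_{\mathbb T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

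\title{A CONVERSE TO PENALIZATION FOR UNIFORMLY PARABOLIC ISAACS EQUATIONS WITH REFLECTING BARRIERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
By penalization, an Isaacs equation with two reflecting barriers is a limit of Isaacs equations without barrier. We study the reverse question: if the game is kept fixed and only its barriers vary, which additional drivers $g(t,x,y)$ can appear in the limit? The dynamics is bounded, Lipschitz and uniformly elliptic, $g$ is Lipschitz and bounded at $y=0$, and convergence is required for almost every initial and terminal time. Let $F$ be the second order part of the Hamiltonian. If $F$ is at no point linear in the Hessian, we prove that every such driver which is nonincreasing in $y$ appears. An arbitrarily small influence of one player on the diffusion matrix is enough for this. If $F$ is at no point convex, lower barriers alone produce all the nonnegative ones. When the controls act on the volatility only, the volatility does not depend on $(t,x)$ and the running cost is a function of $(t,x)$, we show that both conditions on $F$ are necessary, and we determine exactly the drivers produced by a lower barrier, by an upper barrier and by two barriers.

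\section{Introduction}

This paper deals with zero-sum stochastic differential games whose payoff solves a backward stochastic differential equation (BSDE) reflected at a lower barrier $h$ and an upper barrier $h'$. The viscosity theory of stochastic differential games goes back to Fleming and Souganidis~\cite{FS}. Reflected BSDEs are due to El Karoui et al.~\cite{EKPPQ} for one barrier and to Cvitani\'c and Karatzas~\cite{CK} for two; see also Hamad\`ene and Hassani~\cite{HH}. Continuing~\cite{BL1,BL2}, Buckdahn and Li~\cite{BL3} proved that the lower value of such a game is the unique viscosity solution of
\begin{equation}\label{obst}
\min\Big\{W-h,\ \max\big[-\partial_tW-H(t,x,W,DW,D^2W),\ W-h'\big]\Big\}=0 ,
\end{equation}
where $H$ is the Isaacs Hamiltonian. They also proved (\cite[Theorem 4.3]{BL3}) that it is the limit, as $m\to\infty$, of the solutions of the equations without barrier
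\begin{equation}\label{free}
-\partial_tW-H(t,x,W,DW,D^2W)-g(t,x,W)=0
\end{equation}
with $g=m(h-y)^+-m(y-h')^+$. So a driver can imitate a pair of barriers.

We ask whether barriers can imitate a driver. Keeping $H$ fixed, we call $g$ \emph{attainable} if there is one sequence of barriers along which the solutions of \eqref{obst} converge to those of \eqref{free}, for all bounded uniformly continuous terminal data and almost all initial and terminal times (Definition~\ref{def:att}). In terms of the game, the question is which recursive payoffs can be reproduced by giving the players nothing but rights to stop.

That varying obstacles can leave a zeroth order term behind is classical. For obstacles carried by small holes it was shown by Carbone and Colombini~\cite{CC} and by Cioranescu and Murat~\cite{CM}. For elliptic variational problems, Dal Maso and Longo~\cite{DL}, Dal Maso~\cite{DM} and Attouch and Picard~\cite{AP} represented the general limit of unilateral or bilateral constraints by an integral functional; see also \cite{DT} for periodic obstacles and~\cite{BDM} for a probabilistic approach. Viscosity methods were developed by Caffarelli and Lee~\cite{CL}, and there are results for random holes~\cite{CMe}, parabolic equations~\cite{KL} and equations in nondivergence form, including fully nonlinear ones~\cite{LL,KLLY}. These works start from the obstacles and describe the limit. We start from a prescribed limit, and our operators need be neither variational nor convex. We know of no earlier description of the attainable terms for a fully nonlinear operator.

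The answer depends on the second order part $F(t,x,\cdot)$ of $H$. Throughout, the dynamics is bounded, Lipschitz and uniformly elliptic, and $g$ belongs to a class $\cG$ containing all Lipschitz functions that are bounded at $y=0$. Our main result (Theorem~\ref{thm:main}) says that, if $F(t,x,\cdot)$ is linear for no $(t,x)$, then \emph{every} $g$ which is nonincreasing in $y$ is attainable. If $F(t,x,\cdot)$ is convex for no $(t,x)$, every nonnegative one is attainable with a lower barrier only. Theorem~\ref{thm:conv} gives the obstructions when the running cost of the game does not depend on $y$. An attainable driver is then nonincreasing. If $H$ is convex, lower barriers give only convex drivers. If the diffusion matrix is uncontrolled, two barriers give only sums of a convex and a concave nonincreasing function. For games in which the players choose only a volatility $\sigma(u,v)$, the two theorems match (Corollary~\ref{cor:table}). For example, $g(y)=1-\tanh y$ is not attainable by Dynkin games for a Brownian motion. It becomes attainable, with a single barrier, as soon as the opponent of the stopper may choose the volatility in $[1,1+\delta]$, however small $\delta>0$ is.

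The proof does not use correctors or capacities. We consider the maps of $y$ that barriers can carry out in an arbitrarily short time. They form a closed semigroup, whose tangent cone consists of attainable drivers. This cone is stable under a nonlinear average attached to $F$ (Proposition~\ref{prop:stab}), and any failure of convexity of $F$ is inherited by the average (Lemma~\ref{lem:nonconv}). The key step is that this defect, however small, can be amplified along a random walk until the average becomes a minimum (Proposition~\ref{prop:min}). Minima of penalization terms and constants then generate all monotone functions. Three ideas are borrowed. The stabilization of oscillating data to a constant is the one studied for Bellman--Isaacs equations by Alvarez and Bardi~\cite{AB}. The passage from short to long times is a product formula of Chernoff's type~\cite{Ch}. Determining a closure through successive homogenizations is the strategy used by Camar-Eddine and Seppecher~\cite{CS} for linear diffusion functionals.

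Section 2 recalls the games of \cite{BL1,BL2,BL3} and collects some estimates. Section 3 defines attainable drivers and reduces their construction to the study of a cone of functions of one variable (Theorem~\ref{thm:prod}). The existence theorem is proved in Section 4 and its converse in Section 5. The appendix (Section 6) contains the proofs of the estimates of Section 2 and of Theorem~\ref{thm:prod}.

\section{Preliminaries}

We fix $T>0$. We write $\|\cdot\|$ for the supremum norm and $BUC$ for the space of bounded uniformly continuous functions on $\R^n$. A set of functions is called \emph{regular} if it is uniformly bounded and uniformly equicontinuous.

\subsection{Games with reflecting barriers}

Let $U,V$ be compact metric spaces. The coefficients $b(t,x,u,v)\in\R^n$, $\sigma(t,x,u,v)\in\R^{n\times d}$ and $f(t,x,y,z,u,v)\in\R$ are always supposed to satisfy:
\begin{itemize}
\item[(H1)] $b,\sigma,f$ are continuous, and Lipschitz in $(x,y,z)$ uniformly in $(t,u,v)$.
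\item[(H2)] $b$, $\sigma$ and $f(\cdot,\cdot,0,0,\cdot,\cdot)$ are bounded, $\sigma$ is continuous in $t$ uniformly in $(x,u,v)$, and $\nu I\le\sigma\sigma^T\le\nu^{-1}I$ for some $\nu>0$.
\end{itemize}
The Hamiltonian and its second order part are, for symmetric matrices $M$,
\begin{align*}
H(t,x,y,p,M)&=\sup_{u\in U}\inf_{v\in V}\Big\{\tfrac12\tr(\sigma\sigma^TM)+p\cdot b+f(t,x,y,p\sigma,u,v)\Big\},\\
F(t,x,M)&=\sup_{u\in U}\inf_{v\in V}\tfrac12\tr\big(\sigma\sigma^T(t,x,u,v)M\big).
\end{align*}
A \emph{pair of barriers} consists of bounded continuous functions $h<h'$ on $[0,T]\times\R^n$ which are Lipschitz in $x$, uniformly in $t$. We also allow $h'\equiv+\infty$ and $h\equiv-\infty$.

Let $B$ be a $d$-dimensional Brownian motion on the Wiener space, let $t\le s\le T$, and let $\Phi$ be bounded and Lipschitz. Put $\hat\Phi=(\Phi\vee h(s,\cdot))\wedge h'(s,\cdot)$. For progressively measurable controls $u,v$, consider on $[t,s]$
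\begin{align*}
dX_r&=b(r,X_r,u_r,v_r)\,dr+\sigma(r,X_r,u_r,v_r)\,dB_r,&X_t&=x,\\
-dY_r&=f(r,X_r,Y_r,Z_r,u_r,v_r)\,dr+dK^+_r-dK^-_r-Z_r\,dB_r,&Y_s&=\hat\Phi(X_s).
\end{align*}
Here $h(r,X_r)\le Y_r\le h'(r,X_r)$, and the continuous nondecreasing processes $K^+$, $K^-$ act only when $Y$ is on the lower, respectively the upper, barrier. The lower value $W(t,x)$ is the essential infimum over nonanticipative strategies $\beta$ of the essential supremum over $u$ of $Y_t$, computed with $v=\beta(u)$. The next lemma is taken from \cite[Proposition 3.1, Lemma 3.2, Theorems 4.1, 4.3 and 5.1]{BL3}, and from \cite{BL2,BL1} when one or both barriers are infinite.

\begin{lemma}\label{lem:BL}
{\rm(i)} $W$ is deterministic and continuous. It is Lipschitz in $x$, with a constant depending only on $T$ and on the Lipschitz and growth constants of the data. It is a viscosity solution of \eqref{obst} on $[0,s)\times\R^n$ with $W(s,\cdot)=\hat\Phi$.

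{\rm(ii)} A subsolution of this problem lies below a supersolution, if both have at most linear growth.

{\rm(iii)} For finite barriers, $W$ is the pointwise limit of the solutions $W_m$ of \eqref{free} with terminal value $\hat\Phi$ and $g=m(h-y)^+-m(y-h')^+$.
\end{lemma}

We put $G_{t,s}\Phi=W(t,\cdot)$, and we write $S_{t,s}$ instead of $G_{t,s}$ when both barriers are infinite. Comparison with $\pm Ce^{C(s-t)}$ shows that $W$ is bounded. Let $K\ge0$ be the Lipschitz constant of $f$ in $y$.

\begin{lemma}\label{lem:G}
The operators $G_{t,s}$ extend to $BUC$ and have the following properties.

{\rm(i)} They preserve order, $G_{t,s}=G_{t,r}G_{r,s}$, and $\|G_{t,s}\Phi-G_{t,s}\Psi\|\le e^{K(s-t)}\|\Phi-\Psi\|$.

{\rm(ii)} If $S_{r,s}\Phi\ge h(r,\cdot)$ for all $r\in[t,s]$, then $G_{t,s}\Phi\le S_{t,s}\Phi$. If $S_{r,s}\Phi\le h'(r,\cdot)$ for all $r\in[t,s]$, then $G_{t,s}\Phi\ge S_{t,s}\Phi$.
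\end{lemma}

\begin{proof}
For Lipschitz data we use Lemma~\ref{lem:BL}(ii). In (i), $W+ce^{K(s-t)}$ is a supersolution of \eqref{obst} for $c\ge0$. In (ii), $S_{\cdot,s}\Phi$ is a supersolution in the first case and a subsolution in the second. The general case follows by uniform approximation from above or from below.
\end{proof}

Let $\cE$ be the space of functions $\psi(t,x,y)$ on $[0,T]\times\R^n\times\R$ which are bounded and uniformly continuous on every set $\{|y|\le R\}$. It carries the metrizable topology of uniform convergence on these sets. We write
\[
\psi_s[\Phi](x)=\psi(s,x,\Phi(x));
\]
the map $\psi_s$ sends regular sets to regular sets. Our class of drivers $\cG$ consists of the $g\in\cE$ which are uniformly Lipschitz in $y$, and uniformly Lipschitz in $x$ on every set $\{|y|\le R\}$. For $g\in\cG$ we denote by $S^g_{t,s}$ the operator $S_{t,s}$ with $f+g$ in place of $f$; it solves \eqref{free}. By the comparison theorem for BSDEs, $Y$ is then bounded in terms of $\|\Phi\|$, so a truncation of $g$ in $y$ brings us back to (H1).

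\begin{lemma}\label{lem:short}
Let $g\in\cG$, let $\cK\subset BUC$ be regular, and write $\tau=s-t$. The following limits, as $\tau\to0$, are uniform in $s$, $x$ and $\Phi\in\cK$.

{\rm(i)} The set $\{S^g_{t,s}\Phi:\Phi\in\cK,\ t\le s\}$ is regular, and $S^g_{t,s}\Phi=\Phi+o(1)$.

{\rm(ii)} $S^g_{t,s}\Phi=S_{t,s}\big(\Phi+\tau g_s[\Phi]\big)+o(\tau)$. In particular $S^g_{t,s}\Phi=S_{t,s}\Phi+O(\tau)$.

{\rm(iii)} If $f$ does not depend on $y$, then $S^g_{t,s}\lambda=S_{t,s}0+\lambda+\tau g(s,\cdot,\lambda)+o(\tau)$ for each constant $\lambda$.
\end{lemma}

This lemma and the three following ones are proved in Section 6.1.

\subsection{The frozen equation on the torus}

Let $\Tn=\R^n/\mathbb Z^n$. For fixed $(t,x)$ and $\eta\in C(\Tn)$ we denote by $P^{t,x}_\theta\eta=w(\theta,\cdot)$ the bounded viscosity solution of
\[
\partial_\theta w=F(t,x,D^2_\xi w),\qquad w(0,\xi)=\eta(\xi).
\]
It is periodic. The operators $P^{t,x}_\theta$ form a semigroup, preserve order, are positively homogeneous and commute with the addition of constants. Hence they are nonexpansive.

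\begin{lemma}\label{lem:P}
{\rm(i)} For fixed $\theta$, $P^{t,x}_\theta\eta(\xi)$ is uniformly continuous in $(t,x,\xi)$, uniformly for $\eta$ in a regular set.

{\rm(ii)} For smooth $\eta$ we have $P^{t,x}_\theta\eta=\eta+\theta F(t,x,D^2\eta)+o(\theta)$ in $C(\Tn)$, as $\theta\to0$.

{\rm(iii)} There are $C,\mu>0$, depending only on $n$ and $\nu$, and real numbers $N^{t,x}[\eta]$ such that
\[
\|P^{t,x}_\theta\eta-N^{t,x}[\eta]\|\le C\theta^{-\mu}\|\eta\|,\qquad\theta>0 .
\]
\end{lemma}

The functional $N^{t,x}$ is therefore monotone and positively homogeneous, commutes with constants, and satisfies $N^{t,x}P^{t,x}_\theta=N^{t,x}$. It is uniformly continuous in $(t,x)$, uniformly on regular sets. The next lemma says that it hardly sees thin slabs. We write $\dz{a}$ for the distance from $a\in\R$ to $\mathbb Z$, and put, for $r\in\R$ and $0<\kappa\le1$,
\[
\Sigma(r,\kappa)=\big\{\xi\in\Tn:\ \big|\dz{\xi_i}-r\big|\le\kappa\ \text{for some }i\big\}.
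\]

\begin{lemma}\label{lem:slab}
Let $\omega(\kappa)=C\kappa^{\nu^2}$, with a suitable $C=C(n,\nu)$. If $\eta-\eta'\le\sum_lc_l\mathbf 1_{\Sigma(r_l,\kappa_l)}$, a finite sum with $c_l\ge0$, then $N^{t,x}[\eta]-N^{t,x}[\eta']\le\sum_lc_l\,\omega(\kappa_l)$.
\end{lemma}

The frozen equation describes the action of the game on rapidly oscillating data.

\begin{lemma}\label{lem:freeze}
Let $\theta>0$. As $\eps\to0$,
\[
S_{s-\theta\eps^2,s}\big[\eta(\cdot,\cdot/\eps)\big](x)-P^{s,x}_\theta[\eta(x,\cdot)](x/\eps)\longrightarrow0,
\]
uniformly in $s\in[\theta\eps^2,T]$, in $x$, and for $\eta$ in a regular set of functions on $\R^n\times\Tn$.
\end{lemma}

\begin{remark}\label{rem:sym}
Nothing in this paper depends on the order of the supremum and the infimum, so all statements hold for the upper value as well. The change $W\mapsto-W$ exchanges lower and upper values and lower and upper barriers. It replaces $F(t,x,M)$ by $-F(t,x,-M)$ and $g(t,x,y)$ by $-g(t,x,-y)$. Every result on lower barriers and convexity thus gives one on upper barriers and concavity.
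\end{remark}

\section{Games with Varying Barriers and the Associated Cones of Drivers}

We distinguish three \emph{modes}: the lower mode, in which $h'\equiv+\infty$; the upper mode, in which $h\equiv-\infty$; and the two-sided mode, in which both barriers are finite. In this section the mode is arbitrary but fixed.

\begin{definition}\label{def:att}
A driver $g\in\cG$ is \emph{attainable} if there are pairs of barriers $(h_k,h_k')$, with operators $G^k$, and a set $D\subset[0,T]$ of full measure containing $0$ and $T$, such that
\[
G^k_{t,s}\Phi\longrightarrow S^g_{t,s}\Phi\quad\text{locally uniformly on }\R^n,\qquad\text{for all }t<s\text{ in }D\text{ and all }\Phi\in BUC .
\]
\end{definition}

The barriers are not allowed to depend on $\Phi$. We shall first build them at finitely many dates. A \emph{discrete reflection} on $[t,s]$ is an operator
\begin{equation}\label{disc}
A=S_{t,t_1}\Pi_1S_{t_1,t_2}\cdots\Pi_JS_{t_J,s},\qquad t<t_1<\dots<t_J<s,\quad J\ge0,
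\end{equation}
where $\Pi_i\Phi=\Phi\vee\ell_i$ or $\Pi_i\Phi=\Phi\wedge\ell_i$, with $\ell_i$ bounded and Lipschitz. Only $\vee$ is allowed in the lower mode, and only $\wedge$ in the upper mode. Such an operator preserves order and is $e^{K(s-t)}$-Lipschitz. The product of discrete reflections on adjacent intervals is a discrete reflection.

\begin{definition}
A function $\psi\in\cE$ is \emph{realizable} if, for every $s\in(0,T]$, every $\eps\in(0,s)$ and every regular $\cK\subset BUC$, there are $t\in(s-\eps,s)$ and a discrete reflection $A$ on $[t,s]$ such that $\|A\Phi-\psi_s[\Phi]\|\le\eps$ for all $\Phi\in\cK$. The set of realizable functions is denoted by $\cR$.
\end{definition}

\begin{lemma}\label{lem:R}
The set $\cR$ is closed in $\cE$, contains the function $y$, and is stable under the composition $\psi\circ\psi'=\psi(t,x,\psi'(t,x,y))$. Its elements are nondecreasing and $1$-Lipschitz in $y$. In the lower mode it contains $y\vee\ell(t,x)$ for every bounded uniformly continuous $\ell$.
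\end{lemma}

\begin{proof}
Closedness is clear from the definition. The monotonicity and the Lipschitz bound follow by applying $A$ to constants. The functions $y$ and $y\vee\ell$ are realizable by Lemma~\ref{lem:short}(i), with $J=0$, respectively with $J=1$ and $\ell_1$ a Lipschitz approximation of $\ell(s,\cdot)$.

For the composition, choose $A'$ on $[t',s]$ within $\eps$ of $\psi'_s$ on $\cK$. Then choose $A$ on $[t,t']$ within $\eps$ of $\psi_{t'}$ on the regular set $\psi'_s[\cK]$. Both intervals are shorter than $\eps$. Since $A$ is $e^{KT}$-Lipschitz and $\psi$ is uniformly continuous in $t$, we get $AA'\Phi=(\psi\circ\psi')_s[\Phi]+o(1)$ as $\eps\to0$, uniformly on $\cK$.
\end{proof}

For a function $\psi(t,x,\xi,y)$ with $\xi\in\Tn$ we write $\psi^\eps(t,x,y)=\psi(t,x,x/\eps,y)$.

\begin{proposition}\label{prop:av}
Let $\psi,\psi'$ be functions of $(t,x,\xi,y)$, bounded and uniformly continuous on every set $\{|y|\le R\}$, such that $\psi^\eps,\psi'^\eps\in\cR$ for all $\eps>0$. For $\theta>0$ put
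\[
\chi(t,x,\xi,y)=P^{t,x}_\theta[\psi(t,x,\cdot,y)](\xi),\qquad
\chi'(t,x,\xi,y)=\psi'\big(t,x,\xi,\chi(t,x,\xi,y)\big).
\]
Then $\bar\psi(t,x,y)=N^{t,x}[\chi'(t,x,\cdot,y)]$ is realizable. In particular, taking $\psi'=y$, the function $N^{t,x}[\psi(t,x,\cdot,y)]$ is realizable.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:P}, the functions $\chi$, $\chi'$ and $\bar\psi$ are bounded and uniformly continuous for bounded $y$. Fix $s>0$, a regular set $\cK$ and $\Theta>0$. Below, $o(1)$ refers to $\eps\to0$ and is uniform in $x$ and $\Phi\in\cK$.

Choose a discrete reflection $A_1$ on $[s_1,s]$, with $s-s_1<\eps$, which is within $\eps$ of $\psi^\eps_s$ on $\cK$. Put $s_2=s_1-\theta\eps^2$. The functions $\psi(s,x,\xi,\Phi(x))$, $\Phi\in\cK$, form a regular set which does not depend on $\eps$. So Lemmas~\ref{lem:freeze} and~\ref{lem:P}(i) give
\[
S_{s_2,s_1}A_1\Phi=\chi^\eps_s[\Phi]+o(1).
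\]
For fixed $\eps$ the set $\chi^\eps_s[\cK]$ is regular. Choose $A_2$ on $[s_3,s_2]$, with $s_2-s_3<\eps$, which is within $\eps$ of $\psi'^\eps_{s_2}$ on this set. Then $A_2S_{s_2,s_1}A_1\Phi=\chi'^\eps_s[\Phi]+o(1)$. Finally put $s_4=s_3-\Theta\eps^2$. The same two lemmas yield
\[
S_{s_4,s_3}A_2S_{s_2,s_1}A_1\Phi\,(x)=P^{s,x}_\Theta[\chi'(s,x,\cdot,\Phi(x))](x/\eps)+o(1).
\]
By Lemma~\ref{lem:P}(iii) the right side is $\bar\psi_s[\Phi](x)+O(\Theta^{-\mu})+o(1)$. We take first $\Theta$ large and then $\eps$ small.
\end{proof}

We now pass from maps to drivers. Let $\cT$ be the set of $\gamma\in\cE$ for which there are $\psi^{(\tau)}\in\cR$, $\tau>0$, with
\begin{equation}\label{tang}
(\psi^{(\tau)}-y)/\tau\longrightarrow\gamma\quad\text{in }\cE,\qquad\tau\downarrow0 .
\end{equation}
By Lemma~\ref{lem:R} such a $\gamma$ is nonincreasing in $y$. Hence the ordinary differential equation $\dot y=\gamma(t,x,y)$, in which $(t,x)$ is a parameter, has a unique forward flow $e^{r\gamma}(t,x,y)$, $r\ge0$. By monotonicity $|e^{r\gamma}-y|\le r|\gamma(t,x,y)|$, the flow is $1$-Lipschitz in $y$, and a change of $\gamma$ by at most $\delta$ along an orbit changes $e^{r\gamma}$ by at most $r\delta$. It follows that $e^{r\gamma}\in\cE$ and that $e^{r\gamma}=y+r\gamma+o(r)$ in $\cE$.

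\begin{lemma}\label{lem:T}
$\cT$ is a closed convex cone in $\cE$, and $e^{r\gamma}\in\cR$ for all $\gamma\in\cT$ and $r\ge0$.
\end{lemma}

\begin{proof}
A function lies in $\cT$ if and only if its distance to $(\cR-y)/\tau$ tends to $0$, so $\cT$ is closed. Rescaling $\tau$ shows that it is a cone. Composing two families as in \eqref{tang} shows that it is stable under sums. Finally $\psi^{(r/j)}-e^{(r/j)\gamma}=o(1/j)$ for bounded $y$, and $\psi^{(r/j)}$ is $1$-Lipschitz in $y$. Telescoping along the orbits of the flow, we see that the $j$-fold composition of $\psi^{(r/j)}$ converges to $e^{r\gamma}$ in $\cE$.
\end{proof}

Let $C_c^+$ be the set of nonnegative continuous functions with compact support in $[0,T]\times\R^n$. Let $\cV$ be the set of continuous functions $\gamma(t,x,y)$ such that $\alpha\gamma\in\cT$ for every $\alpha\in C_c^+$. We define
\[
\cV^{t,x}=\text{the closure of }\{\gamma(t,x,\cdot):\gamma\in\cV\}\text{ for locally uniform convergence on }\R .
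\]
This is a closed convex cone of functions of one variable. For a pair $\bE=(\eta,\eta')\in C(\Tn)^2$ we put
\[
\cN^{t,x}_\theta[\bE]=\tfrac12N^{t,x}\big[P^{t,x}_\theta\eta+\eta'\big].
\]
This functional is monotone and positively homogeneous. It satisfies $\cN^{t,x}_\theta[\bE+c]=\cN^{t,x}_\theta[\bE]+c$, where the constant $c$ is added to both components.

\begin{proposition}\label{prop:stab}
Let $\gamma_1,\gamma_2\in\cV^{t,x}$, let $\bE_1,\bE_2\in C(\Tn)^2$ be nonnegative, and let $\theta>0$. Then the function $y\mapsto\cN^{t,x}_\theta[\gamma_1(y)\bE_1+\gamma_2(y)\bE_2]$ belongs to $\cV^{t,x}$.
\end{proposition}

\begin{proof}
By continuity it suffices to show that $\cV$ is stable under this operation, performed at every $(t,x)$. Let $\gamma_1,\gamma_2\in\cV$ and $\alpha\in C_c^+$, and set
\[
\gamma=\alpha\,\big(\eta_1(\xi)\gamma_1+\eta_2(\xi)\gamma_2\big),\qquad\gamma'=\alpha\,\big(\eta'_1(\xi)\gamma_1+\eta'_2(\xi)\gamma_2\big).
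\]
The functions $\alpha(t,x)\eta_i(x/\eps)$ and $\alpha(t,x)\eta_i'(x/\eps)$ are in $C_c^+$, so $\gamma^\eps,\gamma'^\eps\in\cT$ for every $\eps$. By Lemma~\ref{lem:T} we may apply Proposition~\ref{prop:av} to $\psi=e^{\tau\gamma}$ and $\psi'=e^{\tau\gamma'}$, where $\xi$ is one more parameter of the flows. Uniformly for bounded $y$,
\[
\chi=y+\tau P^{t,x}_\theta\gamma+o(\tau),\qquad \chi'=y+\tau\big(P^{t,x}_\theta\gamma+\gamma'\big)+o(\tau).
\]
Thus $\cR$ contains a function of the form $y+2\tau\alpha\,\cN^{t,x}_\theta[\gamma_1\bE_1+\gamma_2\bE_2]+o(\tau)$, as required.
\end{proof}

The following product formula reduces our problem to the study of the cones $\cV^{t,x}$.

\begin{theorem}\label{thm:prod}
Assume {\rm(H1)} and {\rm(H2)}. If $g\in\cG$ and $g(t,x,\cdot)\in\cV^{t,x}$ for every $(t,x)$, then $g$ is attainable.
\end{theorem}

Its proof is in Section 6.2.

\section{Limits of Isaacs Equations with Obstacles: Existence Theorem}

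Let $\cP$ be the set of functions on $\R$ which are the sum of a convex nonincreasing function and a concave nonincreasing function. It contains the penalization terms $(a-y)^+$ and $-(y-a)^+$ and their positive combinations. Here is the main result of the paper.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $g\in\cG$ be nonincreasing in $y$.

{\rm(i)} Suppose that $g\ge0$, and that $g(t,x,\cdot)$ is convex at every $(t,x)$ at which $F(t,x,\cdot)$ is convex. Then $g$ is attainable in the lower mode.

{\rm(ii)} Suppose that $g\le0$, and that $g(t,x,\cdot)$ is concave at every $(t,x)$ at which $F(t,x,\cdot)$ is concave. Then $g$ is attainable in the upper mode.

{\rm(iii)} Suppose that $g(t,x,\cdot)\in\cP$ at every $(t,x)$ at which $F(t,x,\cdot)$ is linear. Then $g$ is attainable in the two-sided mode.

In particular, if $F(t,x,\cdot)$ is linear for no $(t,x)$, then every $g\in\cG$ which is nonincreasing in $y$ is attainable in the two-sided mode.
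\end{theorem}

Until the proof of the theorem we work in the lower mode. We begin with the drivers that are available for every $F$.

\begin{lemma}\label{lem:hinge}
For every $(t,x)$, the cone $\cV^{t,x}$ contains all nonnegative convex nonincreasing functions.
\end{lemma}

\begin{proof}
On a compact interval, such a function is a uniform limit of positive combinations of $1$ and of the functions $(a-y)^+$. Also $1=\lim_{a\to\infty}a^{-1}(a-y)^+$. It is thus enough to show that $(a-y)^+\in\cV$. For this we prove that $y+\alpha(t,x)(a-y)^+\in\cR$ whenever $\alpha\in C_c^+$ and $\alpha\le1$.

Let $0<\kappa\le\frac12$. For $r\in[-\kappa,\frac12]$ put $\eta_r(\xi)=\big(1-\kappa^{-1}(\dz{\xi_1}-r)^+\big)^+$, so that $\eta_{-\kappa}=0$ and $\eta_{1/2}=1$. The function $N^{t,x}[\eta_r]+\kappa(r+\kappa)$ is continuous in $(t,x,r)$ and strictly increasing in $r$. Hence there is a unique $r(t,x)$ at which it equals $\alpha(t,x)$. The function $r(t,x)$ is continuous and equals $-\kappa$ outside the support of $\alpha$. Set
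\[
\psi(t,x,\xi,y)=y\vee\big(a-\kappa^{-2}(\dz{\xi_1}-r(t,x))^+\big).
\]
By Lemma~\ref{lem:R} and Proposition~\ref{prop:av}, $N^{t,x}[\psi(t,x,\cdot,y)]$ is realizable.

Let $|y|\le R$ and $\kappa^{-1}\ge|a|+R$. The functions $\psi$ and $y+(a-y)^+\eta_{r(t,x)}$ take values in $[y,y\vee a]$, and they coincide outside $\Sigma(r(t,x),\kappa)$. By Lemma~\ref{lem:slab},
\[
\big|N^{t,x}[\psi(t,x,\cdot,y)]-y-\alpha(t,x)(a-y)^+\big|\le(|a|+R)\big(\omega(\kappa)+\kappa\big).
\]
We let $\kappa\to0$ and use that $\cR$ is closed.
\end{proof}

In the next two statements the point $(t,x)$ is fixed and is dropped from $F$, $P_\theta$, $N$ and $\cN_\theta$.

\begin{lemma}\label{lem:nonconv}
If $F$ is not convex, then $\cN_\theta$ is not convex for some $\theta>0$.
\end{lemma}

\begin{proof}
Put $\Delta(M,M')=F(M)-\frac12F(M+M')-\frac12F(M-M')$. Since $F$ is Lipschitz, $|\Delta(M,M')|\le C|M'|$. Since it is not convex, $\delta:=\Delta(M_0,M_0')>0$ for some $M_0,M_0'$. Let $M_1$ be a point at which $F$ is differentiable. By homogeneity, $F(\Lambda M_1+M)=\Lambda F(M_1)+DF(M_1)M+o(1)$ as $\Lambda\to\infty$. Therefore
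\begin{equation}\label{flat}
\Delta(\Lambda M_1+M,M')\longrightarrow0\quad\text{as }\Lambda\to\infty,\quad\text{uniformly for bounded }M,M'.
\end{equation}

We construct smooth periodic functions $w,\zeta$ such that $\rho=\Delta(D^2w,D^2\zeta)$ satisfies $N[\rho]>0$. Write $|\xi|_\infty=\max_i\dz{\xi_i}$. Fix $\kappa<\frac14$ with $\omega(\kappa)\le\frac12$, and put $r=\frac12-\kappa$. Multiplying quadratic forms by cut-off functions in $(-\frac12,\frac12)^n$, we obtain smooth periodic $w_0,\zeta$ with $D^2w_0=M_0$ and $D^2\zeta=M_0'$ on $\{|\xi|_\infty\le r\}$. Let $C_\zeta=C\|D^2\zeta\|$, and fix $\kappa'<\kappa/2$ with $2C_\zeta\,\omega(\kappa')\le\delta/8$. In the same way we find a smooth periodic $w_1$ which vanishes near $\{|\xi|_\infty\le r\}$ and has $D^2w_1=M_1$ on the frame $\{r+\kappa'\le|\xi|_\infty\le\frac12-\kappa'\}$.

Take $w=w_0+\Lambda w_1$. Then $\rho=\delta$ on $\{|\xi|_\infty\le r\}$, and $\rho\ge-C_\zeta$ everywhere. By \eqref{flat} we can fix $\Lambda$ so large that $\rho\ge-\delta/8$ on the frame. Consequently
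\[
\tfrac78\delta-\rho\le\delta\,\mathbf 1_{\Sigma(1/2,\kappa)}+C_\zeta\mathbf 1_{\Sigma(r,\kappa')}+C_\zeta\mathbf 1_{\Sigma(1/2,\kappa')},
\]
and Lemma~\ref{lem:slab} gives $N[\rho]\ge\delta/4$.

Now consider the pairs $\bE^\pm=\big(w\pm\zeta,\,-P_\theta(w\pm\zeta)\big)$. Clearly $\cN_\theta[\bE^\pm]=0$. At their midpoint Lemma~\ref{lem:P}(ii) gives
\[
\cN_\theta\Big[\frac{\bE^++\bE^-}2\Big]=\tfrac12N\Big[P_\theta w-\tfrac12P_\theta(w+\zeta)-\tfrac12P_\theta(w-\zeta)\Big]=\tfrac\theta2N[\rho]+o(\theta),
\]
which is positive for small $\theta$.
\end{proof}

\begin{proposition}\label{prop:min}
If $F$ is not convex, then $\gamma_1\wedge\gamma_2\in\cV^{t,x}$ for all nonnegative $\gamma_1,\gamma_2\in\cV^{t,x}$.
\end{proposition}

\begin{proof}
Since $\cV^{t,x}$ is closed and contains the positive constants, we may assume that $\gamma_1,\gamma_2>0$. Let $\cN=\cN_\theta$ be given by Lemma~\ref{lem:nonconv}.

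\smallskip
\emph{Step 1: a mean which is very concave near the diagonal.} There are $\bE,\bZ\in C(\Tn)^2$ with $\|\bZ\|\le\frac12$ such that the Lipschitz function $\varphi_0(z)=\cN[\bE+z\bZ]$, $z\in\R$, is not convex. For a suitable smooth probability density $\varrho$ with compact support, $\varphi_1=\varphi_0*\varrho$ is not convex either, so $\varphi_1''(z_0)<0$ at some $z_0$. The function
\[
\varphi(z)=\tfrac12\varphi_1(z_0+z)+\tfrac12\varphi_1(z_0-z)-\varphi_1(z_0)
\]
is smooth and even, with $\varphi(0)=0$ and $\varphi''(0)<0$. For $c>0$ and $a,a'>0$ we define
\[
\mathfrak m(a,a')=\frac{a+a'}2\Big(1+\frac{\varphi(cz)}c\Big),\qquad\text{where }z=\frac{a-a'}{a+a'} .
\]
Since $\cN$ is homogeneous and commutes with constants,
\[
\mathfrak m(a,a')=\frac1{4c}\sum_\pm\int\cN\Big[(a+a')\big(c-\varphi_1(z_0)+\bE+(z_0-r)\bZ\big)\pm c\,(a-a')\bZ\Big]\varrho(r)\,dr .
\]
The argument of $\cN$ has the form $a\bE_1+a'\bE_2$, with $\bE_1,\bE_2\ge c/2-C$ and $C$ independent of $c$ and of $r\in\operatorname{supp}\varrho$. Take $c\ge2C$. Then $\mathfrak m$ is nondecreasing in both variables, and by Proposition~\ref{prop:stab} the set of positive elements of the closed convex cone $\cV^{t,x}$ is stable under $\mathfrak m$. Moreover $\mathfrak m$ is positively homogeneous and $\mathfrak m(a,a)=a$.

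Put $q=1+c\varphi''(0)$, and take $c$ so large that $q<0$. Both $\mathfrak m$ and the power mean $\mathfrak m_q(a,a')=\big(\frac12a^q+\frac12a'^q\big)^{1/q}$ are equal to $\frac{a+a'}2\big(1+\frac{q-1}2z^2+O(z^4)\big)$ as $z\to0$. Hence, for fixed $c$,
\begin{equation}\label{power}
\mathfrak m(a,a')^q=\tfrac12\big(a^q+a'^q\big)\big(1+O(z^4)\big).
\end{equation}

\emph{Step 2: amplification.} For $j\ge1$ and $l\in\mathbb Z$ put $\vartheta_l=(l\,j^{-1/3})^+\wedge1$, and define functions of $y$ by
\[
\Gamma_{0,l}=\vartheta_l\gamma_1+(1-\vartheta_l)\gamma_2,\qquad\Gamma_{i+1,l}=\mathfrak m(\Gamma_{i,l+1},\Gamma_{i,l-1}).
\]
All of them are positive elements of $\cV^{t,x}$. Let $y$ range over a compact interval. There is a constant $C'$, independent of $j$, such that
\[
(1+C'j^{-1/3})^{-1}\,\Gamma_{i,l}\le\Gamma_{i,l+2}\le(1+C'j^{-1/3})\,\Gamma_{i,l}
\]
for $i=0$ and all $l$. As $\mathfrak m$ is monotone and homogeneous, these inequalities pass from $i$ to $i+1$ with the same constant. So $\mathfrak m$ is only ever evaluated where $z=O(j^{-1/3})$. Applying \eqref{power} $j$ times, we get
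\[
\Gamma_{j,0}^{\,q}=\big(1+O(j^{-4/3})\big)^j\;\E\big[\Gamma_{0,\mathsf S_j}^{\,q}\big],
\]
where $\mathsf S_j$ is the position of a simple symmetric random walk after $j$ steps. The first factor tends to $1$. By the central limit theorem, each of the events $\{\mathsf S_j\ge j^{1/3}\}$ and $\{\mathsf S_j\le0\}$ has probability tending to $\frac12$. Therefore $\Gamma_{j,0}\to\mathfrak m_q(\gamma_1,\gamma_2)$ locally uniformly, and $\mathfrak m_q(\gamma_1,\gamma_2)\in\cV^{t,x}$.

Finally let $c\to\infty$. Then $q\to-\infty$, and we conclude from $\gamma_1\wedge\gamma_2\le\mathfrak m_q(\gamma_1,\gamma_2)\le2^{1/|q|}(\gamma_1\wedge\gamma_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:prod} it suffices to check that $g(t,x,\cdot)\in\cV^{t,x}$ at each point.

(i) If $F(t,x,\cdot)$ is convex, Lemma~\ref{lem:hinge} applies. Otherwise, by that lemma and Proposition~\ref{prop:min}, the cone $\cV^{t,x}$ contains $1$ and all the functions $1\wedge k(a-y)^+$, $k>0$, $a\in\R$. Their positive combinations include all nonnegative nonincreasing piecewise linear functions which are constant near $\pm\infty$. Hence $\cV^{t,x}$ contains every nonnegative nonincreasing continuous function.

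(ii) The corresponding facts for the upper mode follow by Remark~\ref{rem:sym}.

(iii) The two-sided cone contains the lower and the upper cone, and in particular the constants $\pm1$. A continuous function $\gamma$ is the locally uniform limit of $(\gamma+k)^+-k$ as $k\to\infty$. So the two-sided cone contains every convex nonincreasing function, and every continuous nonincreasing function if $F(t,x,\cdot)$ is not convex. Symmetrically, it contains every concave nonincreasing function, and every continuous nonincreasing function if $F(t,x,\cdot)$ is not concave. In the remaining case $F(t,x,\cdot)$ is linear, and the cone contains $\cP$.
\end{proof}

As a by-product, the approximation of \cite[Theorem 4.3]{BL3} can be reversed, whatever $F$ is.

\begin{corollary}
Assume {\rm(H1)} and {\rm(H2)}, and let $h<h'$ be finite, uniformly continuous barriers. For all $m,m'\ge0$ the penalization driver $m(h-y)^+-m'(y-h')^+$ is attainable in the two-sided mode.
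\end{corollary}

\section{Limits of Isaacs Equations with Obstacles: Converse Theorem}

We now show that the restrictions in Theorem~\ref{thm:main} cannot be removed. In this section $f$ does not depend on $y$, so that $H=H(t,x,p,M)$ and $K=0$. We call $H$ \emph{convex} (\emph{concave}) if it is convex (concave) in $(p,M)$ for all $(t,x)$. We call it \emph{semilinear} if
\[
H(t,x,p,M)=\tfrac12\tr(a(t,x)M)+H(t,x,p,0).
\]
This is the case when $\sigma\sigma^T$ does not depend on the controls; $b$ and $f$ may still depend on them. We need three lemmas.

\begin{lemma}\label{lem:convex}
If $H$ is convex and $h'\equiv+\infty$, then $\Phi\mapsto G_{t,s}\Phi(x)$ is convex.
\end{lemma}

\begin{proof}
Let $W_1,W_2$ correspond to Lipschitz data $\Phi_1,\Phi_2$. Both are supersolutions of $-\partial_tW-H=0$, and we claim that so is $\overline W=\frac12(W_1+W_2)$. Otherwise there is a smooth $\phi$ such that $\overline W-\phi$ has a strict local minimum $0$ at some $(t_0,x_0)$, and $\partial_t\phi+H(t,x,D\phi,D^2\phi)>0$ on a small cylinder $[t_0,t_0+r]\times\{|x-x_0|\le r\}$. By convexity of $H$, the function $2\phi-W_1$ is a subsolution there. Now $2\phi-W_1-W_2$ vanishes at $(t_0,x_0)$ and is negative on the terminal and lateral boundary. This contradicts the comparison principle on bounded cylinders \cite[Theorem 8.2]{CIL}.

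Since also $\overline W\ge h$ and $\overline W(s,\cdot)\ge\frac12(\Phi_1+\Phi_2)$, Lemma~\ref{lem:BL}(ii) gives $G_{t,s}\frac{\Phi_1+\Phi_2}2\le\overline W(t,\cdot)$.
\end{proof}

Given points $\lambda_0<\dots<\lambda_J$, we call $c_i=\big(\gamma(\lambda_{i-1})-\gamma(\lambda_i)\big)/(\lambda_i-\lambda_{i-1})$, $1\le i\le J$, the \emph{rates} of the function $\gamma$.

\begin{lemma}\label{lem:classP}
A nonincreasing Lipschitz function $\gamma$ belongs to $\cP$ if and only if its rates always satisfy
\begin{equation}\label{rates}
\sum_{i=1}^{J-1}|c_{i+1}-c_i|\le c_1+c_J .
\end{equation}
\end{lemma}

\begin{proof}
The inequality holds for nonnegative monotone sequences and is preserved by sums, so it is necessary. Conversely, \eqref{rates} is equivalent to $\sum_i(c_{i+1}-c_i)^-\le c_1$. Hence
\[
c_i=\Big(c_1-\sum_{l<i}(c_{l+1}-c_l)^-\Big)+\sum_{l<i}(c_{l+1}-c_l)^+
\]
is the sum of a nonincreasing and a nondecreasing sequence, both nonnegative. So the piecewise linear interpolation of $\gamma$ is the sum of a convex and a concave nonincreasing function, whose Lipschitz constants are at most that of $\gamma$. We normalize the first one to vanish at $0$, let the grid fill $\R$, and apply the Arzel\`a--Ascoli theorem.
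\end{proof}

\begin{lemma}\label{lem:rates}
Let $H$ be semilinear. There is a constant $C$ such that, for all finite barriers, all $t<s$, all $x$ and all $\lambda_0<\dots<\lambda_J$, the rates of $\lambda\mapsto G_{t,s}\lambda\,(x)-\lambda$ satisfy
\begin{equation}\label{rates2}
\sum_{i=1}^{J-1}|c_{i+1}-c_i|\le c_1+c_J+C\sqrt{s-t}\,\sum_{i=1}^Jc_i^{3/4}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:BL}(iii) it suffices to prove \eqref{rates2} for the penalized solutions $W_m$, with $C$ independent of $m$. We have $F=\frac12\tr(aM)$, so $a$ is bounded, uniformly elliptic and Lipschitz in $x$. Let $dX_r=a^{1/2}(r,X_r)\,dB_r$, $X_t=x$, where $B$ is now $n$-dimensional. Let $Y^i$ solve the BSDE on $[t,s]$ with terminal value $(\lambda_i\vee h(s,X_s))\wedge h'(s,X_s)$ and driver
\[
H\big(r,X_r,z\,a^{-1/2}(r,X_r),0\big)+m\big(h(r,X_r)-y\big)^+-m\big(y-h'(r,X_r)\big)^+ .
\]
As a function of $(t,x)$, $Y^i_t$ is a bounded continuous viscosity solution of the penalized equation~\cite{BBP}. By uniqueness it equals $W_m(t,x)$ for the datum $\lambda_i$. By comparison, $Y^0\le\dots\le Y^J$.

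We linearize the equation for $Y^i-Y^{i-1}$. With $Y^{i,\vartheta}=(1-\vartheta)Y^{i-1}+\vartheta Y^i$, put
\[
k^i_r=\int_0^1\mathbf 1_{\{Y^{i,\vartheta}_r<h(r,X_r)\}}\,d\vartheta,\qquad
\bar k^i_r=\int_0^1\mathbf 1_{\{Y^{i,\vartheta}_r>h'(r,X_r)\}}\,d\vartheta .
\]
Then $k^i$ is nonincreasing in $i$ and $\bar k^i$ is nondecreasing in $i$. Let $e_i$ be the proportion of $[\lambda_{i-1},\lambda_i]$ which lies in $[h(s,X_s),h'(s,X_s)]$. We obtain
\[
c_i=\E^{Q_i}[1-\pi_i],\qquad\pi_i=e_i\cdot\exp\Big(-m\int_t^sk^i_r\,dr\Big)\cdot\exp\Big(-m\int_t^s\bar k^i_r\,dr\Big).
\]
Here $Q_i$ is obtained from the Wiener measure $\mathbb P$ by a Girsanov transformation on $[t,s]$, whose kernel is bounded independently of $m$ and of the barriers.

Each of the three factors of $\pi_i$ takes values in $[0,1]$, and as a function of $i$ it has intervals as superlevel sets. By the layer cake formula, $(\pi_i)_i$ is an average of indicator functions of (possibly empty) intervals of indices. One minus such an indicator satisfies \eqref{rates}. Hence so does the sequence $\E[1-\pi_i]$. Finally, H\"older's inequality under $Q_i$ gives
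\[
\big|\E[1-\pi_i]-c_i\big|\le\Big\|\frac{d\mathbb P}{dQ_i}-1\Big\|_{L^4(Q_i)}\,c_i^{3/4}\le C\sqrt{s-t}\;c_i^{3/4},
\]
and \eqref{rates2} follows.
\end{proof}

\begin{theorem}\label{thm:conv}
Assume {\rm(H1)} and {\rm(H2)}, and let $f$ be independent of $y$. If $g\in\cG$ is attainable in some mode, then $g$ is nonincreasing in $y$. Moreover:

{\rm(i)} in the lower mode $g\ge0$, and $g$ is convex in $y$ if $H$ is convex;

{\rm(ii)} in the upper mode $g\le0$, and $g$ is concave in $y$ if $H$ is concave;

{\rm(iii)} in the two-sided mode $g(t,x,\cdot)\in\cP$ for all $(t,x)$ if $H$ is semilinear.
\end{theorem}

\begin{proof}
Fix $x$ and $s\in D\setminus\{0\}$. For $t=s-\tau\in D$ and $\lambda\in\R$, Lemma~\ref{lem:short}(iii) gives
\begin{equation}\label{expand}
\lim_{k\to\infty}G^k_{t,s}\lambda\,(x)-\lambda=S_{t,s}0\,(x)+\tau g(s,x,\lambda)+o(\tau),\qquad\tau\downarrow0 .
\end{equation}
By Lemma~\ref{lem:G}(i) the left side is nonincreasing in $\lambda$, hence so is $g(s,x,\cdot)$. In the lower mode $G^k_{t,s}\lambda\ge S_{t,s}\lambda=S_{t,s}0+\lambda$, so $g(s,x,\cdot)\ge0$. If $H$ is convex, the left side of \eqref{expand} is convex by Lemma~\ref{lem:convex}, hence so is $g(s,x,\cdot)$. The upper mode is symmetric.

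In case (iii), inequality \eqref{rates2} passes to the limit in $k$. The rates of the left side of \eqref{expand} are $\tau c_i+o(\tau)$, where $c_i$ are the rates of $g(s,x,\cdot)$, so the last term of \eqref{rates2} is $O(\tau^{5/4})$. Dividing by $\tau$ and letting $\tau\to0$, we obtain \eqref{rates} for $g(s,x,\cdot)$.

By continuity all these inequalities hold for every $s\in[0,T]$. Lemma~\ref{lem:classP} completes the proof.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:conv} together give a complete answer for games of volatility control.

\begin{corollary}\label{cor:table}
Assume {\rm(H1)} and {\rm(H2)}, with $\sigma=\sigma(u,v)$, $b=b(t,x)$ and $f=f(t,x)$. A driver $g\in\cG$ is attainable if and only if, for all $(t,x)$, the function $g(t,x,\cdot)$ is nonincreasing and satisfies the condition in the following table.
\begin{center}\normalfont
\begin{tabular}{l|c|c|c}
$F$ & lower mode & upper mode & two-sided mode\\\hline
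linear & $\ge0$ and convex & $\le0$ and concave & in $\cP$\\
convex, not linear & $\ge0$ and convex & $\le0$ & no condition\\
concave, not linear & $\ge0$ & $\le0$ and concave & no condition\\
neither convex nor concave & $\ge0$ & $\le0$ & no condition
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
Let $n=1$, $f=0$ and $dX=v\,dB$, where the minimizing player chooses $v\in[1,1+\delta]$. For $\delta>0$ the function $F$ is concave and not linear, so $1-\tanh y$ is attainable in the lower mode. For $\delta=0$ it is attainable in no mode, because its rates on the grid $-R,-1,1,R$ violate \eqref{rates} for large $R$. The proof of Lemma~\ref{lem:rates} locates the difference. It uses that all the $Q_i$ are close to one measure $\mathbb P$, whereas different volatilities lead to singular laws.
\end{remark}

\begin{remark}
We have only classified limits of the form $H+g$. Limits in which the barriers also change the dependence of the Hamiltonian on $(p,M)$ are not studied here. Moreover, the hypotheses of Theorem~\ref{thm:conv} concern $H$ at all points, while those of Theorem~\ref{thm:main} concern $F$ point by point. For general coefficients we do not claim that the conditions of Theorem~\ref{thm:main} are necessary.
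\end{remark}

\section{Appendix}

\subsection{Proofs of the estimates of Section 2}

We use the standard stability estimate for BSDEs (see \cite[Chapter 4]{Z}). If $(Y,Z)$ and $(Y',Z')$ solve BSDEs on $[t,s]$ with drivers $\phi$ and $\phi'$, then
\begin{equation}\label{stab}
\E_t\Big[\sup_{[t,s]}|Y-Y'|^2+\int_t^s|Z-Z'|^2dr\Big]\le C\,\E_t\Big[|Y_s-Y'_s|^2+\Big(\int_t^s|\phi-\phi'|(r,Y'_r,Z'_r)\,dr\Big)^2\Big].
\end{equation}
Here $\E_t$ is the conditional expectation at time $t$, and $C$ depends only on $T$ and on the Lipschitz constant of $\phi$ in $(y,z)$. A bound on $Y_t-Y'_t$ which is uniform in the controls passes to the values of the two games.

\begin{proof}[Proof of Lemma~\ref{lem:short}]
(i) Every regular set is uniformly close to a bounded set of functions with a common Lipschitz constant. So the first assertion follows from Lemmas~\ref{lem:BL}(i) and~\ref{lem:G}(i). Let $(Y,Z)$ be the solution with driver $f+g$ and terminal value $\Phi(X_s)$. We have $\E_t\sup_{[t,s]}|X-x|^2\le C\tau$. Comparing $(Y,Z)$ with the constant pair $(\Phi(x),0)$ by \eqref{stab}, we get, uniformly in the controls,
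\begin{equation}\label{near}
\E_t\Big[\sup_{[t,s]}|Y-\Phi(x)|^2\Big]=o(1).
\end{equation}

(ii) Put $I_r=\int_t^rg(r',X_{r'},Y_{r'})\,dr'$. Since $Y$ is bounded, $|I_r|\le C\tau$. The pair $(Y+I,Z)$ solves the BSDE with terminal value $\Phi(X_s)+I_s$ and driver $f(r,X_r,y-I_r,z,u_r,v_r)$. This driver differs from $f$ by $O(\tau)$. By \eqref{near} and the uniform continuity of $g$,
\[
\E_t\big|I_s-\tau g_s[\Phi](X_s)\big|^2=o(\tau^2).
\]
Since $I_t=0$, the claim follows from \eqref{stab}.

(iii) By \eqref{stab}, replacing the terminal function $\lambda+\tau g(s,\cdot,\lambda)$ by the constant $\lambda+\tau g(s,x,\lambda)$ changes the value at $x$ by $O(\tau^{3/2})$. As $S_{t,s}$ commutes with constants here, (iii) follows from (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:P}]
(i) By Lemma~\ref{lem:BL}, $P^{t,x}_\theta\eta(\xi)$ is the lower value of the game with payoff
\begin{equation}\label{frozen}
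\E\big[\eta(\xi+\Xi_\theta)\big],\qquad\Xi_\theta=\int_0^\theta\sigma(t,x,u_r,v_r)\,dB_r .
\end{equation}
This payoff has the asserted continuity, uniformly in the controls.

(ii) Let $\rho$ be smooth with $\|\rho-F(t,x,D^2\eta)\|\le\eps$. For small $\theta$, the functions $\eta+\theta(\rho\pm2\eps)$ are a supersolution and a subsolution.

(iii) The function $w=P^{t,x}_\theta\eta$ is bounded by $\|\eta\|$, and it solves a uniformly parabolic equation with $F(t,x,0)=0$. The interior Krylov--Safonov estimate for viscosity solutions~\cite{W} gives, after parabolic scaling,
\[
|w(\theta,\xi)-w(\theta,\xi')|\le C\|\eta\|\big(|\xi-\xi'|^2/\theta\big)^{\mu},
\]
with $C,\mu>0$ depending only on $n$ and $\nu$. By periodicity the oscillation of $w(\theta,\cdot)$ is at most $C\theta^{-\mu}\|\eta\|$. The maximum of $w(\theta,\cdot)$ is nonincreasing in $\theta$ and its minimum is nondecreasing. We let $N^{t,x}[\eta]$ be their common limit.
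\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
Since $N^{t,x}=N^{t,x}P^{t,x}_1$, by \eqref{frozen} it suffices to show that $\mathbb P(\xi+\Xi_1\in\Sigma(r,\kappa))\le\omega(\kappa)$ for all $\xi$ and all controls. A coordinate $\Xi^i$ is a martingale whose bracket has a density $a\in[\nu,\nu^{-1}]$. The function $\phi(\rho,z)=\rho^{-\nu^2/2}e^{-\nu z^2/(2\rho)}$ satisfies
\[
-\partial_\rho\phi+\frac a2\,\partial_{zz}\phi=\Big(\frac{\nu(\nu-a)}{2\rho}+\frac{\nu(a\nu-1)z^2}{2\rho^2}\Big)\phi\le0 .
\]
So $\phi(1+\kappa^2-\theta,\Xi^i_\theta-c)$, $0\le\theta\le1$, is a supermartingale for every $c\in\R$. This gives
\[
\mathbb P\big(|\Xi^i_1-c|\le\kappa\big)\le e^{\nu/2}\,\kappa^{\nu^2}e^{-\nu c^2/4}.
\]
We sum over $c\in\pm r-\xi_i+\mathbb Z$ and over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Let $t=s-\theta\eps^2$. By scaling, $P^{s,x}_\theta[\eta(x,\cdot)](x/\eps)$ is the lower value of the game on $[t,s]$ with state $X'_r=x+\int_t^r\sigma(s,x,u,v)\,dB$, zero driver and terminal value $\eta(x,X'_s/\eps)$. Let $(Y',Z')$ be the solution of its BSDE. For the same controls,
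\[
\E_t|X_s-x|^2=O(\eps^2),\qquad\E_t|X_s-X_s'|^2=o(\eps^2).
\]
Hence $\E_t|\eta(X_s,X_s/\eps)-\eta(x,X_s'/\eps)|^2=o(1)$. Since $Y'$ and $\E_t\int_t^s|Z'|^2dr$ are bounded, we also have $\E_t\big(\int_t^s|f(r,X,Y',Z',u,v)|\,dr\big)^2=O(\eps^2)$. We conclude by \eqref{stab}.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:prod}}

We first replace discrete reflections by continuous barriers. Given distinct dates $t_i$ and operators $\Pi_i$ as in \eqref{disc}, and a large number $L$, put
\begin{equation}\label{bar}
h(r,x)=(-L)\vee\max_{i\in I_\vee}\big(\ell_i(x)-L^2|r-t_i|\big),\qquad
h'(r,x)=L\wedge\min_{i\in I_\wedge}\big(\ell_i(x)+L^2|r-t_i|\big).
\end{equation}
Here $I_\vee$ and $I_\wedge$ index the $\Pi_i$ of the two types. In a one-sided mode the unused barrier is taken infinite. For large $L$ the windows $[t_i-2/L,t_i+2/L]$ are disjoint. The finite barriers equal $\mp L$ outside the windows, and only one of them moves in each window. So $h<h'$, and $(h,h')$ is a pair of barriers.

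\begin{lemma}\label{lem:flash}
Let $A$ be a discrete reflection on $[t,s]$, and let $G$ correspond to the barriers \eqref{bar}. Then $\|G_{t,s}\Phi-A\Phi\|\to0$ as $L\to\infty$, uniformly for $\Phi$ in a regular set.
\end{lemma}

\begin{proof}
Between the windows, $G=S$ on any given bounded set of data once $L$ is large, by Lemma~\ref{lem:G}(ii). In view of Lemmas~\ref{lem:G}(i) and~\ref{lem:short}(i), it remains to show that $G_{t_i-\delta,t_i+\delta}\to\Pi_i$ uniformly on regular sets, where $\delta=2/L$.

Suppose that $\Pi_i\Phi=\Phi\vee\ell_i$; the other case is symmetric. In the window we have $h\le\ell_i$ and $h'\ge L$, and $h(t_i,\cdot)=\ell_i$. Let $\eps>0$. For large $L$, the operators $S$ over subintervals of the window move $\Phi$ and $\Pi_i\Phi\pm\eps$ by at most $\eps$. Lemma~\ref{lem:G} then gives
\[
G_{t_i-\delta,t_i+\delta}\Phi\le G_{t_i-\delta,t_i+\delta}(\Pi_i\Phi+\eps)\le S_{t_i-\delta,t_i+\delta}(\Pi_i\Phi+\eps)\le\Pi_i\Phi+2\eps .
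\]
It also gives $G_{t_i,t_i+\delta}\Phi\ge(\Phi-\eps)\vee\ell_i\ge\Pi_i\Phi-\eps$, and hence
\[
G_{t_i-\delta,t_i+\delta}\Phi\ge S_{t_i-\delta,t_i}(\Pi_i\Phi-\eps)\ge\Pi_i\Phi-2\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
\emph{Step 1: $g\in\cV$.} Let $\alpha\in C_c^+$ and $R,\eps>0$. Every point of the support of $\alpha$ has a neighbourhood on which, for $|y|\le R$, the function $g$ is within $\eps$ of an element of $\cV$. A finite partition of unity gives $\alpha_i\in C_c^+$ and $\gamma_i\in\cV$ with $|\alpha g-\sum_i\alpha_i\gamma_i|\le\eps\|\alpha\|$ for $|y|\le R$. By Lemma~\ref{lem:T}, $\alpha g\in\cT$.

\smallskip
\emph{Step 2: the barriers.} Fix $k\ge1$ and put $\gamma=\big((k-|x|)^+\wedge1\big)g$, which lies in $\cT\cap\cG$. Let $\cK_k$ be the set of functions whose norm and Lipschitz constant are at most $k$. We construct barriers, and a set $E_k\subset(0,T)$ of measure at most $2^{-k}$, such that
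\begin{equation}\label{goal}
\|G_{t,s}\Phi-S^{\gamma}_{t,s}\Phi\|\le1/k\qquad\text{for all }\Phi\in\cK_k\text{ and all }t<s\text{ outside }E_k .
\end{equation}
The set $\cK=\{S^\gamma_{t,s}\Phi:\Phi\in\cK_k,\ t\le s\}$ is regular. Let $\tau=T/j<1$ and $s_i=i\tau$, and let $\psi=\psi^{(\tau)}$ be as in \eqref{tang}. For $1\le i<j$ we choose $s_i'\in(s_i-\tau^2,s_i)$ and a discrete reflection $A_i$ on $[s_i',s_i]$ such that, for $\Psi\in\cK$,
\[
\|A_i\Psi-\psi_{s_i}[\Psi]\|\le\tau^2,\qquad\|S_{s_i',s_i}\psi_{s_i}[\Psi]-\psi_{s_i}[\Psi]\|\le\tau^2 .
\]
This is possible because $\psi\in\cR$ and by Lemma~\ref{lem:short}(i). Put $s_j'=T$ and $E_k=\bigcup_{1\le i<j}[s_i',s_i]$; this set has measure at most $T\tau$.

Define the barriers by \eqref{bar}, using all the dates and levels of $A_1,\dots,A_{j-1}$. By Lemma~\ref{lem:flash}, for large $L$ we have $\|G_{s_i',s_i}\Psi-A_i\Psi\|\le\tau^2$ on $\cK$. Enlarging $L$, we also have $G=S$ over all subintervals of $[s_{i-1},s_i']$, for data in $\cK$ or within distance $1$ of $A_i\cK$. Thus, for $\Psi\in\cK$, $1\le i<j$ and $t\in[s_{i-1},s_i']$,
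\[
G_{t,s_i}\Psi=S_{t,s_i}\psi_{s_i}[\Psi]+O(\tau^2)=S_{t,s_i}\big(\Psi+\tau\gamma_{s_i}[\Psi]\big)+o(\tau).
\]
By Lemma~\ref{lem:short}(ii), this is $S^\gamma_{t,s_i}\Psi+o(\tau)$ if $t=s_{i-1}$, and $S^\gamma_{t,s_i}\Psi+O(\tau)$ in any case. Over a subinterval of $[s_{i-1},s_i']$ we have $G\Psi=S\Psi=S^\gamma\Psi+O(\tau)$. All the error terms are uniform in $i$, $t$ and $\Psi$.

Now let $t<s$ lie outside $E_k$. Cut $[t,s]$ at the points $s_i$, obtaining $t=r_0<\dots<r_l=s$, and put $\Psi_i=S^\gamma_{r_i,s}\Phi\in\cK$. By Lemma~\ref{lem:G}(i),
\[
\|G_{t,s}\Phi-S^\gamma_{t,s}\Phi\|\le e^{KT}\sum_{i=1}^l\|G_{r_{i-1},r_i}\Psi_i-S^\gamma_{r_{i-1},r_i}\Psi_i\|\le j\,o(\tau)+O(\tau),
\]
because only the first and the last interval can be incomplete. Taking $j$ large, we obtain \eqref{goal} and the bound on the measure of $E_k$.

\smallskip
\emph{Step 3: passage to the limit.} Write $G^k$ and $g^k$ for the operators $G$ and the driver $\gamma$ of Step 2. Let $D$ be the set of times which belong to only finitely many $E_k$. It contains $0$ and $T$, and it has full measure by the Borel--Cantelli lemma. Let $t<s$ be in $D$, and let $\Phi$ be bounded and Lipschitz. By \eqref{goal}, $\|G^k_{t,s}\Phi-S^{g^k}_{t,s}\Phi\|\to0$. Since $|g-g^k|\le C\mathbf 1_{\{|x|\ge k-1\}}$ for bounded $y$, and since $b,\sigma$ are bounded, \eqref{stab} shows that $S^{g^k}_{t,s}\Phi\to S^g_{t,s}\Phi$ locally uniformly. By Lemma~\ref{lem:G}(i) the convergence extends to all $\Phi\in BUC$.
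\end{proof}

\end{document}
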